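# Dynamic Pricing with Significance-Tested Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm sets prices over $T$ periods by greedy iterated least squares (GILS), knowing the expected demand at one incumbent price. Qiang and Bayati (2016) proposed that adding irrelevant covariates, or "astrology reports", to the regression protects GILS from incomplete learning. We ask what happens when the firm tests these covariates and uses them only while they are significant.

We determine the order of the regret for every positive nondecreasing sequence of critical values. With $m$ irrelevant covariates and a fixed critical value $z$, the regret has order $\log T$ if $m\kappa(z)\ge1$ and order $T^{1-m\kappa(z)}$ otherwise, where $\kappa$ is Breiman's square-root boundary exponent. Logarithmic regret thus takes one astrology report under adjusted $R^2$, three under AIC, and eight under a 5% $t$-test. Under BIC the regret is linear for every $m$. More generally, prices converge almost surely to the optimum if and only if the selection rule fails to be strongly consistent.

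*Keywords:* dynamic pricing, incomplete learning, variable selection

## 1. Introduction

A firm that does not know its demand curve can fit a regression to its sales, charge the price that looks best, and repeat. This policy, GILS, can stall. Its estimate may recommend a price that reveals nothing about price sensitivity, and then the estimate is never corrected.

Qiang and Bayati (2016) suggested an unusual remedy. If the regression contains covariates, even useless ones, their estimated coefficients are not exactly zero. Prices then move with the covariates, and the movement acts as a price experiment. Those authors describe the gradual shrinking of the coefficients as a form of feature selection.

In practice, feature selection means something stronger. The analyst runs a $t$-test or computes an information criterion, and sets insignificant coefficients exactly to zero. A useless covariate then moves prices only when the test makes a type I error. *How many such errors does a greedy firm need?*

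We give an exact answer. A stalled firm is released, essentially, by its first false discovery. With $m$ useless covariates and critical value $z$, the waiting time has a tail of order $t^{-m\kappa(z)}$, and the regret is $\log T$ plus the sum of this tail, up to constant factors. The regret therefore has a phase transition at $m\kappa(z)=1$.

If the critical value grows with time, a second transition occurs at the boundary given by the law of the iterated logarithm. Below it, the firm learns the optimal price and keeps rediscovering astrology forever. Above it, the firm eventually discards astrology for good and, with positive probability, never learns the price. No rule in our class achieves both goals almost surely.

### 1.1 Organization of the paper

Section 2 reviews earlier work, and Section 3 defines the model and the policy. Section 4 states the results, Section 5 evaluates them for common selection rules, and Section 6 concludes. Proofs are in Appendix A. Appendix B extends the lower bound to weakly relevant covariates.

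## 2. Related Literature

Incomplete learning under iterated least squares was established by Lai and Robbins (1982) and, for pricing, by den Boer and Zwart (2014). Keskin and Zeevi (2014) studied pricing with an incumbent price and identified $\log T$ as the optimal order of regret. Keskin and Zeevi (2018) showed that certainty-equivalent control with one unknown sensitivity parameter converges to an uninformative point with positive probability. Step 1 of our lower bound is a quantitative version of their phenomenon.

The closest paper is Qiang and Bayati (2016), whose model we use. They prove logarithmic regret for GILS when all covariates are always retained. Their proof uses a separation condition, under which no admissible slope recommends the incumbent price. That condition removes the stall even without covariates (Remark 1). We study the case in which it fails, and we let the firm select its covariates.

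Other conditions for the success of greedy policies are given by Kannan et al. (2018), Bastani et al. (2021) and Bu et al. (2022). Slivkins et al. (2025) characterize success and linear regret for finite model classes. Sparse estimation is used in pricing by Javanmard and Nazerzadeh (2019) and Ban and Keskin (2021), in settings where identification does not depend on the irrelevant covariates. We know of no earlier analysis of how variable selection changes the exploration that those covariates supply.

In statistics, Hannan and Quinn (1979) located the boundary of strongly consistent selection at the iterated logarithm. Yang (2005) and Leeb and Pötscher (2008) showed that consistent selection harms worst-case risk. That harm comes from small nonzero coefficients. Ours occurs when the coefficients are exactly zero, where consistent selection would be a pure gain on a fixed design.

The exponent $\kappa$ comes from first-passage theory. Blackwell and Freedman (1964) found the critical role of the boundary $\sqrt t$. Breiman (1967) obtained the power-law tail for the boundaries $\pm z\sqrt t$; see also Greenwood and Perkins (1983) and Denisov et al. (2025). Our Brownian estimates are of this classical kind. The new work is to show that they govern the pricing process, whose test statistics depend on its own past prices.

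## 3. Problem Formulation

### 3.1 Model Setting

In period $t$ the firm observes $x_t\in\mathbb R^m$, where $m\ge1$, sets a price $p_t$, and sees the demand
$$D_t=a'-b\,(p_t-p_0)+\gamma\cdot x_t+\varepsilon_t .$$
The incumbent price $p_0>0$ and its expected demand $a'$ are known. The unknown parameter $\theta=(b,\gamma)$ lies in
$$\Theta=[b_-,b_+]\times\{\|\gamma\|\le r_{\max}\},\qquad b_->0,\quad r_{\max}>0 .$$
Write $d_t=p_t-p_0$ and $b_0=a'/p_0$. The revenue-maximizing price is
$$p^*(\theta,x)=p_0+\delta(b)+\frac{\gamma\cdot x}{2b},\qquad \delta(b)=\frac{p_0(b_0-b)}{2b}.$$
As in Qiang and Bayati (2016), all such prices are assumed feasible.

**Assumption 1.** The $x_t$ are i.i.d. and bounded, with a density, mean zero and identity covariance. The $\varepsilon_t$ are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and are independent of the covariates.

**Assumption 2.** Both $b$ and $b_0$ lie in $(b_-,b_+)$, and $b\ne b_0$.

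Except in Appendix B, the covariates are astrology reports: $\gamma=0$, although the firm does not know this. The optimal price is then $p^*=p_0+\delta^*$, where $\delta^*=\delta(b)\neq0$.

**Remark 1.** A firm whose estimate is $(b_0,0)$ charges $p_0$ and learns nothing about $b$. If $b_0$ lay outside $[b_-,b_+]$, GILS without covariates would keep $|d_t|$ bounded away from zero. Its mean squared error would be $O(1/t)$ and its regret $O(\log T)$. Assumption 2 thus describes the case in which the covariates have a problem to solve.

### 3.2 Performance Metric

The expected regret against a firm that knows $\theta$ is
$$\Delta(T)=b\sum_{t=1}^T\mathbb E\,[p_t-p^*(\theta,x_t)]^2 .$$
We write $f\asymp g$ if $f/g$ is eventually bounded between two positive constants. These constants, and the generic constants $c,C>0$, may depend on the model parameters and the critical values, but not on time.

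### 3.3 GILS with Covariate Selection

The firm charges a fixed price $p_1\ne p_0$ in the first $m+2$ periods. After each period $t\ge m+2$ it proceeds as follows. All regressions use the full history, have response $D_s-a'$, and have no intercept.

1. **Test.** For each $j$, compute the usual $t$-statistic $\tau_{jt}$ of covariate $j$ in the regression on $(d_s,x_{js})$.
2. **Select.** Choose $A_t\subseteq\{1,\dots,m\}$ by any function of the data such that
$$A_t\ne\emptyset\iff\max_j|\tau_{jt}|>\zeta_t. \tag{1}$$
3. **Price.** Let $\hat\theta_t=(\hat b_t,\hat\gamma_t)$ be the least squares estimate using $d_s$ and the covariates in $A_t$, with the other coefficients set to zero. Let $\vartheta_t=(\tilde b_t,\tilde\gamma_t)$ be its Euclidean projection onto $\Theta$. Charge $p_{t+1}=p^*(\vartheta_t,x_{t+1})$.

These quantities are almost surely well defined.

**Assumption 3.** The critical values $\zeta_t$ are positive, and $\zeta_t=z_t+O(t^{-1/2})$ for a positive nondecreasing sequence $(z_t)_{t\ge1}$.

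A $t$-test at a fixed level has constant $z_t$. Forward selection by adjusted $R^2$ satisfies (1) with $\zeta_t=1$. Forward selection by the criterion $t\log(\mathrm{RSS})+c_t|A|$, where RSS is the residual sum of squares, satisfies (1) with $\zeta_t^2=(t-2)(e^{c_t/t}-1)$. This gives $z_t^2=2$ for AIC and $z_t^2=\log t$ for BIC.

## 4. Analysis of the Regret

For $z>0$, let $\kappa(z)$ be the smallest eigenvalue of the problem
$$\tfrac12\big(\phi''(u)-u\phi'(u)\big)=-\kappa\,\phi(u),\qquad \phi(-z)=\phi(z)=0. \tag{2}$$
The function $\kappa$ is strictly decreasing. The eigenfunction $1-u^2$ shows that $\kappa(1)=1$, and $\kappa(z)\asymp ze^{-z^2/2}$ as $z\to\infty$ (Lemma 2). Define
$$\Pi(t)=\exp\Big(-m\sum_{s=1}^t\frac{\kappa(z_s)}{s}\Big).$$
All results in this section assume Assumptions 1–3 and $\gamma=0$.

### 4.1 Lower Bound Analysis

Our first result bounds the probability that the firm makes no selection error and remains stalled at the incumbent price.

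**Theorem 1 (Lower bound on regret).** *There are $c,C>0$ and $\alpha\in(0,1)$ such that, for every $t$,*
$$\mathbb P\big(A_s=\emptyset\text{ and }|p_{s+1}-p_0|\le C\alpha^s\text{ for all }s\le t\big)\ge c\,\Pi(t).$$
*Moreover, $\Delta(T)\ge c\big(\log T+\sum_{t\le T}\Pi(t)\big)$ for all large $T$.*

### 4.2 The Lower Bound is Tight

**Theorem 2 (Order of the regret).** *The expected loss in period $t$ is at most $C(1/t+\Pi(t))$. Consequently,*
$$\Delta(T)\asymp\log T+\sum_{t=1}^T\Pi(t).$$

The difficulty is that a false discovery moves prices only by about $t^{-1/2}$, so its direct contribution to the information about $b$ is tiny. Its important effect is indirect. It shakes the slope estimate away from $b_0$, and the greedy price then supplies the information. We capture this with an occupation-time inequality, which shows that a stalled firm can have used covariates in at most $t^{0.9}$ of its first $t$ periods. A test statistic that crosses its threshold near time $t$ typically stays above it for longer than that.

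### 4.3 How Many Astrology Reports Greedy Needs

When $z_t$ is a constant $z$, we have $\Pi(t)\asymp t^{-m\kappa(z)}$. When $z_t\to\infty$, we have $\Pi(t)=t^{-o(1)}$. Theorem 2 gives the following.

**Corollary 1.** *If $z_t\equiv z$, then*
$$\Delta(T)\asymp\begin{cases}\log T,& m\kappa(z)\ge1,\\ T^{\,1-m\kappa(z)},& m\kappa(z)<1.\end{cases}$$
*If $z_t\to\infty$, however slowly, then $\Delta(T)=T^{1-o(1)}$ for every $m$.*

With one covariate, the regret is logarithmic exactly when $z\le1$. Adjusted $R^2$ is therefore the strictest fixed threshold that preserves the optimal order. As $m\to\infty$, the strictest such threshold satisfies $z^2=2\log m+\log\log m+O(1)$.

### 4.4 Learning the Model Excludes Learning the Price

Call the selection *strongly consistent* if, almost surely, $A_t=\emptyset$ for all large $t$.

**Theorem 3 (Dichotomy).** *Let $\mathcal K=\sum_{t\ge1}t^{-1}z_te^{-z_t^2/2}$.*

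*(i) If $\mathcal K=\infty$, then almost surely $p_t\to p^*$ and $A_t\neq\emptyset$ infinitely often.*

*(ii) If $\mathcal K<\infty$, then the selection is strongly consistent, $p_t\to p_0$ with positive probability, and $\Delta(T)\asymp T$.*

BIC falls under (ii). The Hannan–Quinn choice $z_t^2=c\log\log t$ falls under (i) for $c\le2$ and under (ii) for $c>2$. Fixed thresholds fall under (i), so the polynomial regret in Corollary 1 comes from a stall that ends almost surely but has infinite mean length.

## 5. Numerical Values

The even solutions of the differential equation in (2) are multiples of the confluent hypergeometric function ${}_1F_1(-\kappa;\frac12;\frac{u^2}2)$. Thus $\kappa(z)$ is the smallest positive root of ${}_1F_1(-\kappa;\frac12;\frac{z^2}2)=0$. The table reports rounded roots of this equation and involves no simulation.

| Selection rule | $z_t$ | $\kappa$ | Regret for $m=1$ | Least $m$ giving $\log T$ regret |
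|---|---|---|---|---|
| Adjusted $R^2$ | $1$ | $1$ | $\log T$ | 1 |
| AIC | $\sqrt2$ | $0.399$ | $T^{0.601}$ | 3 |
| 5% $t$-test | $1.960$ | $0.132$ | $T^{0.868}$ | 8 |
| 1% $t$-test | $2.576$ | $0.035$ | $T^{0.965}$ | 29 |
| BIC | $\sqrt{\log t}$ | tends to $0$ | $T$ | none |

## 6. Conclusions and Discussion

For a greedy firm with irrelevant covariates, the significance level is an exploration parameter. Tightening it moves the regret from logarithmic, through every power of $T$ between zero and one, to linear.

Three questions remain open. Our upper bound is for $\gamma=0$, and we have no matching upper bound for the weak signals of Appendix B. Correlated covariates should replace $m\kappa(z)$ by a Dirichlet eigenvalue of a parallelotope, but we have not proved this. Finally, our policy refits by least squares after selection, so shrinkage methods such as the lasso are not covered.

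## Appendix A. Proofs

### A.1 Preliminaries

Change the unit of demand so that $\sigma=1$. Let $\mathcal F_t$ be generated by the data through period $t$. Then
$$d_{t+1}=\delta_t+q_t\cdot x_{t+1},\qquad \delta_t=\delta(\tilde b_t),\quad q_t=\tilde\gamma_t/(2\tilde b_t),$$
and these variables are bounded. For $t<m+2$ set $A_t=\emptyset$, $\delta_t=d_1$ and $q_t=0$. For $t\ge m+2$, the conditional expected loss in period $t+1$ is
$$b\big[(\delta_t-\delta^*)^2+\|q_t\|^2\big]\asymp\|\vartheta_t-\theta\|^2. \tag{3}$$

With sums over $s\le t$, put
$$J_t=\sum d_s^2,\quad M_t=\sum d_s\varepsilon_s,\quad V_t=\sum d_sx_s,$$
$$S_t=\sum\varepsilon_sx_s,\quad G_t=\sum x_sx_s^\top,\quad Q_t=\sum\varepsilon_s^2 .$$
Note that $d_1^2\le J_t\le Ct$. Let $H_t^A$ be the inverse of the $A\times A$ block of $G_t$, padded with zeros. Let $J_t^A=J_t-V_t^\top H_t^AV_t$ be the RSS from regressing $d$ on the covariates in $A$. For $A=A_t$, the normal equations are
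$$(\hat b_t-b)J_t=V_t\cdot\hat\gamma_t-M_t,\qquad \hat\gamma_t=H_t^A\big(S_t+(\hat b_t-b)V_t\big), \tag{4}$$
and hence
$$(\hat b_t-b)J_t^A=V_t^\top H_t^AS_t-M_t. \tag{5}$$

**Lemma 1.** *Suppose that $\|S_t\|$, $\|G_t-tI\|$ and $|Q_t-t|$ are $O(t^{0.51})$, that $M_t^2/J_t=O(t^{0.01})$, and that $\|V_t\|^2/J_t=O(t^{0.9})$. Then $\tau_{jt}=S_{jt}/\sqrt t+O(t^{-0.04})$.*

*Proof.* Dropping the time index,
$$\tau_j=\rho_j\Big(\frac{Q-M^2/J-\rho_j^2}{t-2}\Big)^{-1/2},\qquad \rho_j=\frac{S_j-V_jM/J}{(G_{jj}-V_j^2/J)^{1/2}}. \tag{6}$$
Here $V_jM/J=O(t^{0.455})$ and $G_{jj}-V_j^2/J=t(1+O(t^{-0.1}))$. So $\rho_j=S_j/\sqrt t+O(t^{-0.04})$, which is $O(t^{0.01})$. The factor multiplying $\rho_j$ is $1+O(t^{-0.49})$. ∎

**Coupling.** We use the following theorem of Zaitsev (1998). Suppose a random walk $S$ has i.i.d. steps with mean zero, identity covariance and a finite exponential moment. Then for each $n$ it can be coupled with a standard Brownian motion $B$ so that, for all $u\ge0$,
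$$\mathbb P\Big(\max_{t\le n}\|S_t-B_t\|>C\log n+u\Big)\le Ce^{-u/C}.$$
Call $(2^k,2^{k+1}]$ *block $k$*. We apply the theorem independently on each block and join the pieces into one Brownian motion $B$. If $\mathcal G_k$ is generated by the data and by $B$ up to time $2^k$, then all later covariates, shocks and Brownian increments are independent of $\mathcal G_k$.

The next lemma is proved in Section A.5.

**Lemma 2.** *Fix $\underline z>0$.*

*(a) On $[\underline z,\infty)$, the function $\kappa$ is Lipschitz and lies between two constant multiples of $ze^{-z^2/2}$.*

*Let $W$ be an $m$-dimensional Brownian motion started at time $2^i$. For $r_k\ge\underline z$ and $\eta_k\in[0,\frac12]$, set*
$$E_k=\{\|W_u\|_\infty<r_k\sqrt u\ \text{ for all }2^k\le u\le2^{k+1-\eta_k}\}.$$

*(b) Uniformly in the starting point, $\mathbb P(E_i\cap\dots\cap E_l)\le C\prod_{k=i}^l2^{-m\kappa(r_k)(1-\eta_k)}$.*

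*(c) If $W$ starts at $0$, the $r_k$ are nondecreasing and $\eta_k=0$, then $\mathbb P(E_i\cap\dots\cap E_l)\ge\prod_{k=i}^l2^{-m\kappa(r_k)}$.*

Put $\lambda_k=2^{-m\kappa(z_{2^k})}\in[\lambda_0,1)$. The sum of $1/s$ over block $k$ is $\log2+O(2^{-k})$, and $\kappa(z_s)$ is nonincreasing. Therefore
$$\Pi(t)\asymp\prod_{k\le l}\lambda_k\qquad\text{for }2^{l}\le t\le2^{l+3}. \tag{7}$$

### A.2 Proof of Theorem 1

In Steps 1–3, all quantities refer to the policy that never uses covariates, run on the same $(x_t,\varepsilon_t)$. It agrees with the actual policy as long as its statistics satisfy $\max_j|\tau_{jt}|\le\zeta_t$.

**Step 1: the stall is stable.** Let $Y_t=J_t(b_0-\hat b_t)=M_t+(b_0-b)J_t$. When $\hat b_t\in[b_-,b_+]$,
$$d_{t+1}=g_tY_t,\qquad Y_{t+1}=Y_t\big(1+g_t\varepsilon_{t+1}+(b_0-b)g_t^2Y_t\big),\qquad g_t=\frac{p_0}{2\hat b_tJ_t}.$$
Since $\mathbb E|1+g\varepsilon|^{1/2}=1-g^2/8+o(g^2)$, this expectation is below one on some interval $(0,g_*]$. Fix $s_1>m+2$ so large that
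$$J^\circ:=(m+2)d_1^2+(s_1-m-2)\delta^{*2}\ \ge\ 1+\frac{p_0}{2b_-g_*}.$$
By continuity and compactness, there are $\alpha<1$ and $y_*>0$ with the following property. If $|Y_t|\le y_*$ and $J_t\in[J^\circ-1,J^\circ+2]$, then $\hat b_t\in[b_-,b_+]$ and
$$\mathbb E\big[|Y_{t+1}|^{1/2}\mid\mathcal F_t\big]\le\alpha^2|Y_t|^{1/2}.$$
Decrease $y_*$ so that $g_*y_*\le1-\alpha^2$.

Suppose that $|J_{n_0}-J^\circ|<1$ and $|Y_{n_0}|<\omega^2y_*$, where $0<\omega<1$. Let $\nu$ be the first $t\ge n_0$ with $|Y_t|>y_*\alpha^{2(t-n_0)}$. Then $\sum_{n_0\le t<\nu}|d_{t+1}|\le1$, so $J_t$ stays in the required interval through time $\nu$. Markov's inequality gives
$$\mathbb P(\nu=t\mid\mathcal F_{n_0})\le\omega\,\alpha^{t-n_0}. \tag{8}$$

**Step 2: the stall can be reached.** We claim that there is a constant $C$ such that, for every large $n_0$ and every $\omega>0$, the event $\mathcal I$ defined by the following conditions has positive probability:

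- $|\tau_{jt}|<\zeta_t$ for all $j$ and $m+2\le t\le n_0$;
- $|J_{n_0}-J^\circ|<1$, $|Y_{n_0}|<\omega^2y_*$ and $\|S_{n_0}\|+\|V_{n_0}\|<C$;
- $\|G_{n_0}-n_0I\|+|Q_{n_0}-n_0|<n_0^{0.51}$.

Fix a sequence $(x_s)$ in the support such that the first $m+2$ vectors $(1,x_s)$ span $\mathbb R^{m+1}$ and $\|G_t-tI\|=o(t^{0.51})$. Almost every sequence qualifies. Choose $(\varepsilon_1,\dots,\varepsilon_{m+2})$ with squared norm $n_0$ and orthogonal to the $m+1$ columns of the initial design. Set every later shock to zero, except $\varepsilon_{s_1}=(b-b_0)J^\circ/\delta^*$.

For $m+2\le t<s_1$ we then have $M_t=0$ and $S_t=0$, so $\tau_{jt}=0$ and $d_{t+1}=\delta^*$. Consequently $J_{s_1}=J^\circ$ and $Y_{s_1}=0$, and $d_t=0$ for all $t>s_1$.

From time $s_1$ on, $J_t,M_t,V_t,S_t$ are constant and do not depend on $n_0$. Formula (6) gives $\rho_{jt}^2\le C/t$, and so $\tau_{jt}^2\le C/n_0$. Since $\inf_t\zeta_t>0$, all the inequalities defining $\mathcal I$ hold when $n_0$ is large. They are strict, and the quantities involved are continuous in $(x_s,\varepsilon_s)_{s\le n_0}$. They therefore hold near a point of the support, which proves the claim.

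**Step 3: no covariate becomes significant.** Take $n_0=2^{k_0}$ and condition on $\mathcal G_{k_0}$, on the event $\mathcal I$. Call block $k\ge k_0$ *bad* if any of the following occurs:

- it contains $\nu$;
- at some integer time in it, $S_t-B_t$ has moved by more than $2^{k/4}$ since time $2^k$;
- at some integer time in it, one of $S_t$, $G_t-tI$, $Q_t-t$ has moved by more than $2^{0.51k}$ since time $2^k$.

By (8), the coupling and Bernstein's inequality, block $k$ is bad with probability
$$\beta_k\le C\omega\,\alpha^{2^k-n_0}+C\exp(-c\,2^{0.02k}).$$

Use Lemma 2 with $W=B-B_{n_0}$, $\eta_k=0$ and $r_k=z_{2^k}-2^{-0.03k}$. For large $k_0$ we have $r_k\ge z_1/2$. If no block from $k_0$ to $l$ is bad, then $M_t$ and $V_t$ stay bounded, and Lemma 1 gives
$$\tau_{jt}=W_{jt}/\sqrt t+O(t^{-0.04}),\qquad n_0\le t\le2^{l+1},$$
with a constant independent of $k_0$ and $\omega$. If $E_{k_0},\dots,E_l$ also hold and $k_0$ is large, then $|\tau_{jt}|<\zeta_t$ throughout. The event in the theorem then holds up to time $2^{l+1}$.

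Let $\underline\lambda=2^{-m\kappa(z_1/2)}$. Apply Lemma 2(c) to the whole intersection, and Lemma 2(b) to the blocks that follow a bad block. The probability that $E_{k_0},\dots,E_l$ hold and none of these blocks is bad is at least
$$\Big(1-C\sum_{i\ge k_0}\beta_i\,\underline\lambda^{-(i-k_0+1)}\Big)\prod_{k=k_0}^l2^{-m\kappa(r_k)}.$$
Choose $k_0$ large and then $\omega$ small, so that the first factor is at least $1/2$. Since $\kappa$ is Lipschitz, the product is at least $c\prod_{k\le l}\lambda_k$. Multiplying by $\mathbb P(\mathcal I)$ and using (7) proves the probability bound.

**Step 4: regret.** We return to the actual policy. On the event just constructed, $|p_{t+1}-p^*|\ge|\delta^*|/2$ for large $t$. Hence $\Delta(T)\ge c\sum_{t\le T}\Pi(t)$.

For the logarithmic term we may assume $\Delta(T)\le\log T$. Then, for large $T$ and $\sqrt T\le t<T$,
$$\mathbb EM_t^2=\mathbb EJ_t\ge t\delta^{*2}/2-\Delta(T)/b\ge ct .$$
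Also $\mathbb EM_t^4\le Ct^2$, because the $d_s$ are bounded. The Paley–Zygmund inequality gives $\mathbb P(|M_t|\ge c\sqrt t)\ge c$.

By (4), $|M_t|\le Ct\|\hat\theta_t-\theta\|$. Since $\theta$ is interior to $\Theta$, we also have $\|\vartheta_t-\theta\|\ge\min(c,\|\hat\theta_t-\theta\|)$. By (3), the expected loss in period $t+1$ is at least $c/t$. Summing over $\sqrt T\le t<T$ completes the proof. ∎

### A.3 Proof of Theorem 2

Fix a large horizon $N$ and put $L=\log N$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is $O(N^{-v})$ for every $v$. We use two standard consequences of exponential supermartingale bounds.

**(C1)** Let $w_s$ be bounded and predictable, and let $X_s$ be conditionally centered and either bounded or standard normal. Then w.o.p. $|\sum_{s\le t}w_sX_s|\le L(1+\sum_{s\le t}w_s^2)^{1/2}$ for all $t\le N$. This follows from a union bound over dyadic values of $1+\sum w_s^2$.

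**(C2)** Let $X_s\in[0,C]$ be adapted, with conditional means $\mu_s$. Then w.o.p., over every subinterval of $[1,N]$, we have $\sum X_s\le2\sum\mu_s+L^2$ and $\sum\mu_s\le2\sum X_s+L^2$.

Let $K_t=\#\{s<t:A_s\ne\emptyset\}$. Then w.o.p., for all $t\le N$,
$$\begin{gathered}\|S_t\|+\|G_t-tI\|\le CL\sqrt t,\qquad |Q_t-t|\le L\sqrt N,\\ M_t^2\le CL^2J_t,\qquad \|V_t\|^2\le C(L^2+K_t)J_t .\end{gathered} \tag{9}$$
The first three bounds follow from (C1) and Bernstein's inequality. For the last, split the terms $d_{s+1}x_{s+1}$ of $V_t$ into two groups. When $A_s=\emptyset$, the weight $d_{s+1}=\delta_s$ is predictable and (C1) applies. For the other $K_t$ terms, use Cauchy–Schwarz.

In particular, $\frac t2I\preceq G_t\preceq2tI$ for $t_0:=\lceil L^3\rceil\le t\le N$. When boundedness in (C1) or (C2) depends on this property, we stop the process at its first failure after $t_0$.

The proof rests on two lemmas, which we prove afterwards. The first says that a little information about $b$ gives accurate estimates, whichever covariates are selected. The second says that a stalled firm rarely uses covariates.

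**Lemma 3.** *W.o.p., every $t\le N$ with $J_t\ge L^4$ satisfies*
$$\|\hat\theta_t-\theta\|\le\frac C{\sqrt{J_t}}\Big(\frac{|M_t|}{\sqrt{J_t}}+\frac{\|S_t\|}{\sqrt t}\Big)\le\frac{CL}{\sqrt{J_t}} .$$

**Lemma 4.** *W.o.p., if $J_N\le L^5$ then $K_N\le N^{0.9}$.*

For block $k$, put $n=2^k$ and $N=2n$. Let $\mathcal T_k=\{J_N\le L^5\}$ be the event that the firm is stalled. Let $\mathcal R_k\in\mathcal G_{k+1}$ be the event that all of the following hold:

- the bounds (9) and the conclusions of Lemmas 3 and 4;
- the conclusion of (C2) for the sequence $d_s^2$;
- $\max_{t\le N}\|S_t-B_t\|\le N^{1/4}$ and $\sup_{u\le N}\|B_u\|_\infty<\sqrt n\log n$.

Then $\mathbb P(\mathcal R_k^c)$ decays faster than any exponential in $k$. For $k$ below a large constant, redefine $\mathcal R_k=\emptyset$.

**Step 1: escape is permanent.** On $\mathcal R_k\cap\mathcal T_{k-1}^c$, Lemma 3 gives $|\delta_t|\ge|\delta^*|/2$ for $n\le t<2n$. By (C2),
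$$\mathcal R_k\cap\mathcal T_{k-1}^c\subseteq\{J_{2n}\ge cn\}\cap\mathcal T_k^c. \tag{10}$$

**Step 2: a stall confines the Brownian motion.** Define $E_k$ as in Lemma 2, with $W=B$, $r_k=z_{2n}$ and $\eta_k=n^{-0.01}$. Let $F_k$ be the event that $E_k$ fails, that $r_k\le\log n$, and that fewer than $n^{0.92}$ integers $t\in[n,2n)$ satisfy
$$\|B_t\|_\infty\ge(r_k+n^{-0.03})\sqrt t. \tag{11}$$

On $\mathcal R_k\cap\mathcal T_k$, Lemmas 1 and 4 and (9) give $\tau_{jt}=B_{jt}/\sqrt t+O(n^{-0.04})$ on $[n,2n]$. Every $t$ satisfying (11) then has $A_t\neq\emptyset$, so there are at most $N^{0.9}<n^{0.92}$ such times. Also, on $\mathcal R_k$, the event $E_k$ can fail only if $r_k\le\log n$. Hence
$$\mathcal R_k\cap\mathcal T_k\subseteq E_k\cup F_k. \tag{12}$$

We next show that, for large $k$,
$$\mathbb P(F_k\mid\mathcal G_k)\le Cn^{-0.01}. \tag{13}$$
Suppose $E_k$ first fails at time $u$, so that $u\le2n-cn^{0.99}$. Choose a coordinate and a sign with $\pm B_{ju}\ge r_k\sqrt u$. By the strong Markov property and the reflection principle, two things then happen with probability $1-O(n^{-0.01})$. First, $\pm B_j$ rises by $3n^{0.47}$ within time $n^{0.96}$. Second, it stays within $n^{0.47}$ of the new level for a further time $n^{0.92}+1$. Over this whole period the boundary $r_k\sqrt t$ rises by $O(n^{0.46}\log n)$. So (11) holds at no fewer than $n^{0.92}$ integers, which proves (13).

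**Step 3: the probability of a stall.** Expand $\bigcap_{i<k\le l}(E_k\cup F_k)$ according to the indices at which $F_k$ is chosen. A term with $v$ such indices contains at most $v+1$ runs of consecutive events $E_k$. Successive conditioning, Lemma 2(b) and (13) give, for large $i$,
$$\mathbb P\Big(\bigcap_{i<k\le l}(E_k\cup F_k)\,\Big|\,\mathcal G_{i+1}\Big)\le C\prod_{i<k\le l}\big(\lambda_{k+1}^{1-\eta_k}+C2^{-0.01k}\big)\le C\prod_{i<k\le l}\lambda_k. \tag{14}$$
The last inequality uses $\lambda_0\le\lambda_k\le1$ and $\sum_k2^{-0.01k}<\infty$.

On $\mathcal T_l$, let $i\le l$ be the last index for which $\mathcal R_i$ fails. By (10), $\mathcal T_k$ holds for $i<k\le l$. Then (12), (14) and (7) give
$$\mathbb P(\mathcal T_l)\le C\sum_{i\le l}\mathbb P(\mathcal R_i^c)\prod_{i<k\le l}\lambda_k\le C\,\Pi(2^l)\sum_{i\ge0}\mathbb P(\mathcal R_i^c)\lambda_0^{-i}\le C\,\Pi(2^l). \tag{15}$$

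**Step 4: regret.** Let $2^k\le t<2^{k+1}$. On $\mathcal T_{k-2}^c\cap\mathcal R_{k-1}\cap\mathcal R_k$, (10) gives $J_t\ge ct$. Lemma 3 then yields
$$\|\vartheta_t-\theta\|^2\le C(M_t^2+\|S_t\|^2)/t^2,$$
and the right side has expectation $O(1/t)$. The complementary event has probability at most $C\Pi(t)+C/t$, and the loss is bounded. By (3), this proves the per-period bound. Summing and using Theorem 1 proves the theorem. ∎

#### A.3.1 Proof of Lemma 3

For a fixed set $A$, write $\xi_t^A=d_{t+1}-x_{t+1}^\top H_t^AV_t$. The recursive residual identity (Brown et al. 1975) states that
$$J_{t+1}^A-J_t^A=\frac{(\xi_t^A)^2}{1+x_{t+1}^\top H_t^Ax_{t+1}}. \tag{16}$$
For $t\ge t_0$ the denominator is at most $2$.

Let $\bar J_t$ denote $J_t^A$ for the full set of covariates, and let $\bar q_t=G_t^{-1}V_t$. For the full set, the numerator in (16) has conditional mean $\delta_t^2+\|q_t-\bar q_t\|^2$. By (C2),
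$$\sum_{t_0\le s<t}\big(\delta_s^2+\|q_s-\bar q_s\|^2\big)\le4\bar J_t+L^2. \tag{17}$$

We claim that, for $s\ge t_0$,
$$\|q_s\|\le C\big(|\delta_s|+\|q_s-\bar q_s\|+\|S_s\|/s\big). \tag{18}$$
If $\hat b_s\notin[b_-,b_+]$, then $|\delta_s|\ge\min|\delta(b_\pm)|>0$, and (18) holds because $q_s$ is bounded. Otherwise $\hat\gamma_s=\chi q_s$ for some $\chi\ge2\hat b_s$, since projection only shrinks $\hat\gamma_s$ radially. The vector $q_s$ is supported on $A=A_s$, so $H_s^AG_sq_s=q_s$. Equation (4) becomes
$$(\chi-\hat b_s+b)\,q_s=H_s^AS_s+(\hat b_s-b)H_s^AG_s(\bar q_s-q_s).$$
The coefficient on the left is at least $2b_-$, and $\|H_s^AG_s\|\le4$. This proves (18).

Apply (C2) to $d_{s+1}^2$, whose conditional mean is $\delta_s^2+\|q_s\|^2$. Together with (9), (17) and (18), this gives $J_t\le C\bar J_t+CL^3$. If $J_t\ge L^4$, then $t\ge t_0$ and $J_t^A\ge\bar J_t\ge cJ_t$ for every $A$.

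Finally, $V_t^\top H_t^AV_t\le J_t$ implies $\|H_t^AV_t\|\le\sqrt{2J_t/t}$. Substituting in (5) bounds $|\hat b_t-b|$ as claimed. Substituting in (4) and using $J_t\le Ct$ bounds $\|\hat\gamma_t\|$. ∎

#### A.3.2 Proof of Lemma 4

We first prove an occupation bound by the convexity argument behind Tanaka's formula.

**Lemma 5.** *Let $X$ be adapted, with $X_{t+1}=X_t+w_t(\varepsilon_{t+1}+v_t)$ for $t_0\le t<N$. Suppose $w_t$ and $v_t$ are determined by $\mathcal F_t$ and $x_{t+1}$, and $w_t$ is bounded. Fix $c_0>0$ and deterministic $0<h\le r$. Let $\mathcal C$ be the set of times with $|X_t|\le r$ and $\mathbb P(|w_t|\ge h\mid\mathcal F_t)\ge c_0$. Then w.o.p.*
$$|\mathcal C|\le\frac{Cr}{h^2}\Big(1+\sum w_t^2\Big)^{1/2}\Big(L+\Big(\sum v_t^2\Big)^{1/2}\Big)+CL^2 .$$

*Proof.* Let $f$ be convex with $f'(u)=\max(-1,\min(1,u/(2r)))$, and put
$$R_t=f(X_{t+1})-f(X_t)-f'(X_t)(X_{t+1}-X_t)\ge0 .$$
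Since $|f'|\le1$, telescoping and two applications of (C1) give
$$\sum R_t\le2L\Big(1+\sum w_t^2\Big)^{1/2}+2\sum|w_tv_t| .$$
If $|X_t|\le r$ and $|X_{t+1}-X_t|\ge h$, then $R_t\ge h^2/(4r)$. For $t\in\mathcal C$ this happens with conditional probability at least $c_0\,\mathbb P(|\varepsilon_1|\ge1)$. Apply (C2) to the indicators of these events, and Cauchy–Schwarz to $\sum|w_tv_t|$. ∎

Now suppose $J_N\le L^5$, and write $\lesssim$ for inequality up to a factor $CL^C$. We count the times $t\in[\sqrt N,N)$ with $A_t\ne\emptyset$ in three groups.

*Group 1: times with $|\delta_t|>N^{-3/8}$.* By (C2), $\sum_{t<N}\delta_t^2\le2J_N+L^2$. There are therefore $\lesssim N^{3/4}$ such times.

*Group 2: times with $\min_j|U_{jt}|\le N^{3/8}$, where $U_t=S_t-(b+b_0)V_t$.* Apply Lemma 5 to $U_{jt}$, with $w_t=x_{j,t+1}$, $v_t=-(b+b_0)d_{t+1}$, $h=1/2$ and $r=N^{3/8}$. There are $\lesssim N^{7/8}$ such times.

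*Group 3: the remaining times.* Fix $A\ne\emptyset$ and put $e_s=\varepsilon_s+(b_0-b)d_s$. For all $t\ge t_0$, whether or not $A$ is selected, define
$$Y_t^A=\sum_{s\le t}d_se_s-V_t^\top H_t^A\sum_{s\le t}e_sx_s .$$
Identity (16) is algebraic and holds for any response in place of $d$. Polarizing it gives $Y_{t+1}^A-Y_t^A=w_t(\varepsilon_{t+1}+v_t)$, where
$$w_t=\frac{\xi_t^A}{1+x_{t+1}^\top H_t^Ax_{t+1}},\qquad v_t=(b_0-b)\xi_t^A-x_{t+1}^\top H_t^AS_t .$$
By (16), $\sum(\xi_t^A)^2\le2J_N$. With (9), this gives $\sum w_t^2+\sum v_t^2\lesssim1$.

Consider a time $t$ in Group 3 with $A_t=A$. Since $|\delta_t|\le N^{-3/8}$ and $b_0$ is interior, the slope estimate is not truncated, and $|\hat b_t-b_0|\le CN^{-3/8}$. By (5),
$$|Y_t^A|=J_t^A\,|b_0-\hat b_t|\le r:=L^6N^{-3/8}.$$
Also $\|V_t\|\le C\sqrt{tJ_t}\lesssim\sqrt t$. By (4), $\|\hat\gamma_t\|\lesssim t^{-1/2}$, so $\hat\gamma_t$ is not truncated either. Therefore
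$$q_t-H_t^AV_t=\frac1{2\hat b_t}H_t^A\big(U_t+(b_0-\hat b_t)V_t\big).$$
Every coordinate of $U_t$ exceeds $N^{3/8}$ in absolute value, whereas $\|(b_0-\hat b_t)V_t\|\lesssim N^{1/8}$. The displayed vector thus has norm at least $cN^{-5/8}$.

Now $\xi_t^A=\delta_t+(q_t-H_t^AV_t)\cdot x_{t+1}$ has conditional second moment at least $cN^{-5/4}$. Because $x_{t+1}$ is bounded, $(\xi_t^A)^2$ is at most a constant times that moment. It follows that $\mathbb P(|w_t|\ge h\mid\mathcal F_t)\ge c$ for $h=cN^{-5/8}$.

Lemma 5 bounds the number of these times by $\lesssim r/h^2\lesssim N^{7/8}$. Adding over the $2^m-1$ sets $A$, the other two groups and the first $\sqrt N$ periods gives $K_N\le N^{0.9}$ for large $N$. ∎

### A.4 Proof of Theorem 3

By the Borel–Cantelli lemma, almost surely $\mathcal R_k$ holds for all large $k$. By (10), there are then two cases.

- *The event $\mathcal T_k$ holds for all large $k$.* Lemma 4 and (9) give $\|V_t\|^2/J_t=O(t^{0.9})$.
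- *$J_t\ge ct$ for all large $t$.* Lemma 3 gives $\|\hat\theta_t-\theta\|=O(t^{-1/2}\log t)$, so $p_t\to p^*$. Also $\|V_t\|\le\|\sum_{s<t}\delta_sx_{s+1}\|+C\sum_{s<t}\|q_s\|$, which is almost surely $O(\sqrt t\log t)$ by (C1).

In both cases Lemma 1 applies, so almost surely
$$\tau_{jt}=B_{jt}/\sqrt t+O(t^{-0.04}). \tag{19}$$
By Lemma 2(a), $\Pi(t)\to0$ if and only if $\mathcal K=\infty$.

(i) By (15), the first case has probability zero, so $p_t\to p^*$ almost surely. If $A_t=\emptyset$ for all large $t$, then (19) shows that no $t$ satisfies (11) once $k$ is large. Thus $E_k\cup F_k$ holds for all large $k$. By (14), this has probability zero.

(ii) Here $\Pi(t)$ has a positive limit. Letting $t\to\infty$ in Theorem 1 shows that $p_t\to p_0$ with positive probability, and Theorem 2 gives linear regret.

Kolmogorov's test (Itô and McKean 1965) states that if $\psi$ is positive and nondecreasing and $\int^\infty t^{-1}\psi e^{-\psi^2/2}\,dt<\infty$, then almost surely $|B_{jt}|<\psi(t)\sqrt t$ for all large $t$. Take $\psi(t)=z_{\lfloor t\rfloor}-t^{-0.03}$ for large $t$. The integral converges because $\mathcal K<\infty$ and $ze^{-z^2/2}$ is Lipschitz. By (19), $A_t=\emptyset$ for all large $t$. ∎

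### A.5 Proof of Lemma 2

(a) Let $\mu$ be the standard normal law. Then $\kappa(z)$ is the minimum of $\frac12\int\phi'^2d\mu\big/\int\phi^2d\mu$ over even functions on $[-z,z]$ that vanish at $\pm z$. Put $\Psi(z)=\int_0^ze^{u^2/2}du$, which is comparable to $e^{z^2/2}/z$ on $[\underline z,\infty)$.

Cauchy–Schwarz gives $\sup\phi^2\le C\Psi(z)\int\phi'^2d\mu$, so $\kappa(z)\ge c/\Psi(z)$. The test function $\Psi(z)-\Psi(|u|)$ is at least $\Psi(z)/2$ for $|u|\le z/2$, and it gives $\kappa(z)\le C/\Psi(z)$.

Rescaling the minimizer shows that $\kappa(sz)\le s^{-2}e^{(1-s^2)z^2/2}\kappa(z)$ for $0<s<1$. Hence $\kappa$ is locally Lipschitz, with $|\kappa'(z)|\le(z+2/z)\kappa(z)$ almost everywhere. This is bounded on $[\underline z,\infty)$.

(b) The coordinates are independent, so take $m=1$. The event is symmetric and convex in the path. By Anderson's (1955) inequality, shifting a centered Gaussian law cannot increase the probability of such a set, so we may start at $0$.

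The process $Z_v=e^{-v/2}W_{e^v}$ is an Ornstein–Uhlenbeck process with the generator in (2), and each block has length $\log2$ in the time $v$. Drop the constraint during the first time $\frac12\log2$. The law of $Z$ then has a bounded density with respect to $\mu$. On $L^2(\mu)$, evolution for time $v$ with killing outside $(-r,r)$ has norm $e^{-\kappa(r)v}$, and evolution without killing has norm one. Multiplying these norms proves the bound. The dropped constraint costs a factor of at most $2^{\kappa(\underline z)/2}$.

(c) Let $\phi_r$ be the principal eigenfunction on $(-r,r)$, normalized by $\phi_r(0)=1$ and extended by zero. It decreases on $[0,r]$, so $\phi_r\le1$. For $r<R$ and $0\le u<r$,
$$\big[e^{-u^2/2}(\phi_R'\phi_r-\phi_r'\phi_R)\big]'=2\big(\kappa(r)-\kappa(R)\big)e^{-u^2/2}\phi_r\phi_R\ge0 .$$
Thus $\phi_R/\phi_r$ is nondecreasing on $[0,r)$, and $\phi_r\le\phi_R$. The eigenfunction property gives
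$$\mathbb E\big[\phi_{r_k}(Z_{(k+1)\log2})\mathbf 1_{E_k}\mid Z_{k\log2}\big]=2^{-\kappa(r_k)}\phi_{r_k}(Z_{k\log2}).$$
Apply this for $k=l,l-1,\dots,i$, using $1\ge\phi_{r_l}\ge\dots\ge\phi_{r_i}$ and $\phi_{r_i}(0)=1$. ∎

## Appendix B. Extensions

### B.1 Extension to weakly relevant covariates

The polynomial lower bound does not require $\gamma$ to be exactly zero.

**Proposition 1.** *Let Assumptions 1–3 hold, with $z_t\equiv z$ and $m\kappa(z)<1$. There are constants $c,C$, independent of $\gamma$, such that the regret at $(b,\gamma)$ satisfies*
$$\Delta(T)\ge c\,\min(T,\|\gamma\|^{-2})^{1-m\kappa(z)}$$
*whenever the minimum exceeds $C$.*

*Proof.* Take $\sigma=1$, and regard $S_t=\sum_{s\le t}(D_s-a'+bd_s)x_s$ as a function of the data. The event constructed in Section A.2 also satisfies $\|S_t\|\le C\sqrt t$. So, under $\gamma=0$ and for large $t$, the $\mathcal F_t$-event
$$\{|\delta_t|\le|\delta^*|/2,\ \|S_t\|\le C\sqrt t\}$$
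has probability at least $ct^{-m\kappa(z)}$.

The likelihood ratio of $(b,\gamma)$ to $(b,0)$ on $\mathcal F_t$ is $\exp(\gamma\cdot S_t-\frac12\gamma^\top G_t\gamma)$. On this event it is bounded below by a positive constant when $t\le\|\gamma\|^{-2}$. The conditional expected loss in the next period is at least $b\delta^{*2}/4$. Summing over large $t<\min(T,\|\gamma\|^{-2})$ proves the claim. ∎
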